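# Local Reachability of Underactuated Systems with Unknown Dynamics: An Exact Solution for One Unmatched Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A system damaged in operation needs to know which states it can still reach, even though much of its dynamics has become unknown. Existing guarantees based on one observation and Lipschitz bounds use velocities shared by all consistent systems. Such velocities disappear when the unknown terms act in unactuated directions. We study this case near an equilibrium, for time-invariant systems with a known linear part and an unknown Lipschitz term. When that term has only one direction not matched by the inputs, we determine exactly when the guaranteed reachable set contains a neighborhood of the equilibrium. It eventually does so if and only if every consistent *linear* system is controllable. The set then lies in a hyperplane up to a waiting time given by a convex feasibility problem, and contains a ball at every later time. With two unmatched directions, the linear criterion can fail by an arbitrarily large factor. For any number of directions, we characterize when the waiting time is zero, and we find its leading term for small unstructured uncertainty. We apply the results to a quadrocopter model that includes position and attitude.

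## I. Introduction

A damaged aerial vehicle must control its position and attitude in order to land, and neither is directly actuated. The *guaranteed reachable set (GRS)* of [1], [2] describes the remaining capabilities of such a vehicle: it consists of the states reachable by every system consistent with the available knowledge. The method of [2] requires the entire drift to lie in the span of the input directions. Its quadrocopter example is therefore limited to angular rates, and models with angles and positions are left open.

This paper determines when the GRS of an underactuated system contains a neighborhood of an equilibrium. We assume time-invariant dynamics with a known linear part, such as the kinematics, and an unknown Lipschitz term. The number of independent directions in which that term acts, modulo the input directions, is the number of *unmatched channels*. Our contributions are the following.

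1. For one unmatched channel, which covers mechanical systems with one unactuated degree of freedom, we answer the question for every Lipschitz bound and every time horizon (Theorem 1). Linear systems decide *whether* a neighborhood is guaranteed. Two explicit nonlinear systems decide *when*.
2. For two unmatched channels, linear systems no longer decide the question (Theorem 2).
3. For any number of channels, we give a necessary and sufficient linear-algebraic condition for a neighborhood to be guaranteed in arbitrarily short time (Theorem 3). For small unstructured uncertainty, we find the leading term of the time required (Theorem 4).

Subsequent work on the GRS has enlarged its underapproximations [3], extended them to manifolds [4], and synthesized controllers [5], all with matched dynamics. The planner of [6] identifies local models at many states. Classical controllability results for Lipschitz systems pass through time-varying linear systems [7], [8] or assume a small Lipschitz constant [9]. Theorem 1 applies even when some of those time-varying systems are uncontrollable. Exact criteria are known for perturbed linear systems [10], for convex processes [11], and for certain *known* piecewise linear systems [12], [13]. Positive minimal times are familiar from systems with one-sided inputs [14]; here they are caused by uncertainty. Finally, Kalman [15] asked whether a system with one slope-restricted nonlinearity is stable whenever the corresponding linear systems are. The answer is negative [16], while Theorem 1 gives a positive answer to the analogous question for reachability.

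Our approach uses short, large input pulses to generate new directions of motion, as in the saturation technique of [17]. The key observation is a dichotomy. If the unknown term is asymptotically linear along the generated directions, they fill the state space. Otherwise, its failure to be linear generates a one-sided input along the unknown channel. This input lets the unknown system imitate a known convex process, to which the ideas of [11] apply.

Section II states the problem. Section III introduces adjoint arcs, which take over the role of guaranteed velocities. Section IV proves the four theorems, and Section V presents examples.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Set $\mathbb B^n(a;r)$ is the closed ball with center $a$ and radius $r$, and $\mathbb B=\mathbb B^n(0;1)$. The image and kernel of a matrix $M$ are $\mathrm{Im}(M)$ and $\mathrm{Ker}(M)$. Set $\mathrm{cone}(D)$ consists of the nonnegative combinations of elements of $D$. Relations involving derivatives or measurable signals hold almost everywhere.

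## II. Problem Statement

We consider the control-affine system

$$\dot x=f(x)+G(x)u,\qquad x(0)=0,\qquad u(t)\in\mathbb B^m(0;1),\tag{1}$$

with $x(t)\in\mathbb R^n$. The origin is an equilibrium, and inputs are measured from their trim values.

### A. Assumptions and Technical Requirements

*Assumption 1:* Function $G$ is $L_G$-Lipschitz, and

$$f(x)=Ax+E\varphi(Cx)+h(x),$$

where $A\in\mathbb R^{n\times n}$, $E\in\mathbb R^{n\times k}$, and $C\in\mathbb R^{l\times n}$. Function $\varphi$ belongs to the set $\Phi$ of $L_f$-Lipschitz maps $\mathbb R^l\to\mathbb R^k$ that vanish at $0$. Function $h$ is Lipschitz and satisfies $\|h(x)\|\le L_h\|x\|^2$.

*Assumption 2:* Matrices $A$, $E$, $C$, and $B=G(0)$ are known, as are the bounds $L_f>0$ and $L_G,L_h\ge0$. Nothing else is known about $\varphi$, $h$, or $G$.

Matrix $E$ records where the unknown term acts, and $C$ records which states it depends on. The choice $E=C=I$ is *unstructured* uncertainty. Function $h$ holds higher-order terms, such as those of rotational kinematics. We write $f_\varphi(x)=Ax+E\varphi(Cx)$. This function has Lipschitz constant $\ell=\|A\|+L_f\|E\|\|C\|$.

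The number of unmatched channels is

$$\mu=\mathrm{rank}[B\;\;E]-\mathrm{rank}(B)=\dim E^T\mathrm{Ker}(B^T).$$

The matching assumption of [2] gives $\mu=0$. A mechanical system with unknown forces in all of its $N$ degrees of freedom and $N-1$ independent actuators has $\mu=1$.

### B. Guaranteed Reachable Set

Let $\mathcal D_{con}$ be the set of pairs $(f,G)$ consistent with Assumptions 1 and 2, and let $\mathcal R^{f,G}(T,0)$ be the set of states that (1) can reach at some time $t\le T$. As in [1], [2], the GRS is

$$\mathcal R^{\mathcal G}(T,0)=\bigcap_{(f,G)\in\mathcal D_{con}}\mathcal R^{f,G}(T,0).$$

For a unit vector $\eta\in\mathbb R^k$, set $\mathcal D_{con}$ contains the two systems

$$\dot x=Ax\pm L_f\|Cx\|E\eta+Bu.\tag{2}$$

If $\mu\ge1$, we can choose $E\eta\notin\mathrm{Im}(B)$. These systems then share no velocity at any state with $Cx\ne0$, so the guaranteed velocity set of [1], [2] is empty there.

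We define the *waiting time* by

$$T^*=\inf\{T>0\mid\mathcal R^{\mathcal G}(T,0)\text{ is a neighborhood of }0\},$$

with $\inf\emptyset=\infty$.

*Problem 1:* Determine whether $T^*$ is finite, and find its value.

One obstruction comes from the real controllability radius

$$\rho=\inf\{\|\Delta\|\mid\Delta\in\mathbb R^{k\times l},\ (A+E\Delta C,B)\text{ is uncontrollable}\}.$$

Uncontrollable pairs form a closed set, so a finite infimum is attained. Hence $L_f<\rho$ means exactly that all consistent linear systems are controllable. Taking $\varphi$ linear, $h=0$, and $G\equiv B$ gives the following.

*Proposition 1:* If $L_f\ge\rho$, then a proper subspace of $\mathbb R^n$ contains $\mathcal R^{\mathcal G}(T,0)$ for all $T$.

## III. Adjoint Arcs

An *adjoint arc* is a locally absolutely continuous function $p$ on a nondegenerate interval such that, for some measurable $w$,

$$\dot p=-A^Tp-C^Tw,\qquad\|w\|\le L_f\|E^Tp\|.\tag{3}$$

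It is *silent* if $B^Tp\equiv0$. For a unit vector $\eta$, it is *$\eta$-aligned* if it is silent and $w$ can be chosen so that

$$\|w\|\le L_f\,\eta^TE^Tp.\tag{4}$$

The $\eta$-aligned arcs on a given interval form a convex cone.

Every adjoint arc satisfies $\|\dot p\|\le\ell\|p\|$, so a nonzero arc never vanishes. Moreover, a sequence of arcs bounded at one time has a subsequence along which $p$ converges locally uniformly and $w$ converges weakly on bounded intervals. The bounds in (3) and (4) are convex in $w$, so the limit is an arc of the same type. We refer to this fact as *compactness of arcs*.

### A. Aligned Arcs

*Lemma 1:* If $p$ is an $\eta$-aligned arc on $[0,T]$, then $\mathcal R^{\mathcal G}(T,0)$ is orthogonal to $p(T)$.

*Proof.* Let $x$ be a trajectory of (2) from $0$, and let $t_1\le T$. Shift $p$ and $w$ in time so that the arc ends at $t_1$, and denote the results by $\tilde p$ and $\tilde w$. By (4), on $[0,t_1]$ we have

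$$\pm\frac{d}{dt}\tilde p^Tx=\mp\tilde w^TCx+L_f\|Cx\|\,\eta^TE^T\tilde p\ge0.$$

Thus $\pm p(T)^Tx(t_1)\ge0$. A state in the GRS satisfies both inequalities. ∎

The obstruction persists if only smooth systems are admitted. Replacing $\|Cx\|$ in (2) by $\sqrt{\|Cx\|^2+\epsilon^2}-\epsilon$ changes the last inequalities by $O(\epsilon)$, and $\epsilon$ is arbitrary.

Let $T_\eta$ be the supremum of the lengths of intervals that carry a nonzero $\eta$-aligned arc, with $T_\eta=0$ if there are none. By compactness of arcs, a finite positive supremum is attained. Clearly $T_{-\eta}=T_\eta$. The next lemma adapts the eigenvector argument of [11].

*Lemma 2:* If $L_f<\rho$, then $T_\eta<\infty$.

*Proof.* Suppose not. Compactness of arcs gives a nonzero $\eta$-aligned arc on $[0,\infty)$. For aligned arcs on this interval, define $J(p)=\int_0^1\eta^TE^Tp\,dt\ge0$. If $J(p)=0$, then $w=0$ on $[0,1]$, and controllability of $(A,B)$ forces $p=0$. By compactness, $J(p)\ge c\|p(0)\|$ for some $c>0$.

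The aligned arcs with $J(p)=1$ thus form a nonempty convex set, compact under locally uniform convergence. The map $p\mapsto p(\cdot+1)/J(p(\cdot+1))$ takes it continuously into itself. By the Schauder–Tychonoff theorem, one of these arcs satisfies $p(t+1)=e^\lambda p(t)$ for some $\lambda\in\mathbb R$.

Let $\bar p=\int_0^1e^{-\lambda t}p\,dt$ and $\bar w=\int_0^1e^{-\lambda t}w\,dt$. Integration by parts gives

$$\lambda\bar p=-A^T\bar p-C^T\bar w,\qquad B^T\bar p=0,\qquad\|\bar w\|\le L_f\eta^TE^T\bar p,$$

where $\eta^TE^T\bar p>0$. Matrix $\Delta=\eta\bar w^T/(\eta^TE^T\bar p)$ has norm at most $L_f$ and satisfies $\bar p^T(A+E\Delta C)=-\lambda\bar p^T$. Hence $(A+E\Delta C,B)$ is uncontrollable, a contradiction. ∎

### B. Absence of Silent Arcs

The classical method of freezing coefficients [7] yields a sufficient condition, which we will use for short horizons.

*Lemma 3:* If there is no nonzero silent arc on $[0,T]$, then $\mathcal R^{\mathcal G}(T,0)$ is a neighborhood of $0$.

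*Proof.* By compactness, there is $c>0$ such that $\int_0^T\|B^Tp\|^2dt\ge c\|p(T)\|^2$ for all adjoint arcs. Thus every system $\dot x=(A+E\Delta(t)C)x+Bu$ with $\|\Delta(t)\|\le L_f$ has reachability Gramian at least $cI$. By Grönwall's inequality, there is $\delta>0$ such that the Gramian stays at least $cI/2$ when both coefficient matrices are perturbed by at most $\delta$ at each time. There is therefore one constant $K$ such that, for all these perturbed systems, the minimum-energy transfer from $0$ to $y$ satisfies $\|u\|,\|\dot x\|\le K\|y\|$.

Fix $(f,G)\in\mathcal D_{con}$ and $y$ with $K\|y\|\le1$ and $(L_h+L_G)KT\|y\|\le\delta$. Let $\mathcal X$ be the compact convex set of $K\|y\|$-Lipschitz curves on $[0,T]$ starting at $0$. For $z\in\mathcal X$ and $\epsilon>0$, consider the linear system with input matrix $G(z)$ and state matrix

$$A+E\,\frac{\varphi(Cz)(Cz)^T}{\|Cz\|^2+\epsilon^2}\,C+\frac{h(z)z^T}{\|z\|^2+\epsilon^2}.$$

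It is one of the perturbed systems above. Its minimum-energy trajectory to $y$ lies in $\mathcal X$ and depends continuously on $z$, so Schauder's theorem gives a fixed point. This curve solves (1), with an admissible input, up to a velocity error $O(\epsilon)$. Hence $y$ lies in the closure of $\mathcal R^{f,G}(T,0)$. That set is closed because the velocity sets are compact and convex [18]. ∎

## IV. Reachable Set

Silent arcs can last much longer than aligned ones, so Lemmas 1 and 3 leave a gap. We show that for $\mu=1$ only the aligned arcs matter.

### A. One Unmatched Channel

Fix $T>0$. For $\varphi\in\Phi$ and a finite set $D\subset\mathbb R^n$, consider the extended system

$$\dot x=f_\varphi(x)+\sum_{d\in D}v_d(t)\,d,\qquad x(0)=0,\qquad v_d\ge0,\tag{5}$$

with integrable inputs of any size. We say that $D$ *covers* for $\varphi$ if there are inputs $v^y$, depending continuously in $L^1$ on $y\in\mathbb B$, whose trajectories satisfy

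$$\max_{y\in\mathbb B}\|x^y(T)-y\|<\tfrac12.\tag{6}$$

Trajectories depend Lipschitz continuously on $v\in L^1$, and mollification converges uniformly on compact subsets of $L^1$. We may therefore take $v^y(t)$ jointly continuous in $(y,t)$.

Let $D_0$ consist of the columns of $B$ and $-B$. Since $\Phi$ is compact and invariant under rescaling, unbounded inputs are sufficient for our purpose.

*Lemma 4:* If $D_0$ covers for every $\varphi\in\Phi$, then there is $r>0$ such that every system in $\mathcal D_{con}$ can be steered between any two states of $\mathbb B^n(0;r)$ in time $T$.

*Proof.* For each $\varphi$, take a jointly continuous family of inputs $u^y$ for $\dot x=f_\varphi(x)+Bu$ that satisfies (6). By Grönwall's inequality, there are $R,\delta>0$ such that the same inputs satisfy (6) after the initial state, the drift, and the input matrix are each changed by at most $\delta$ on $\mathbb B^n(0;R)$.

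By the Arzelà–Ascoli theorem, $\Phi$ is compact under locally uniform convergence. Hence there are finitely many $\varphi_i$, with constants $R_i,\delta_i$, such that every $f_\varphi$ is within $\delta_i/2$ of some $f_{\varphi_i}$ on $\mathbb B^n(0;R_i)$.

Now take any consistent system, apply the input $\epsilon u$, and set $x=\epsilon z$. Then

$$\dot z=Az+E\,\frac{\varphi(\epsilon Cz)}{\epsilon}+\frac{h(\epsilon z)}{\epsilon}+G(\epsilon z)u,$$

and $\varphi(\epsilon\,\cdot)/\epsilon\in\Phi$. Choose $\epsilon$ so that $\epsilon(L_hR_i^2+L_GR_i)\le\delta_i/2$ for all $i$, and so that $\epsilon u^y$ is admissible for each of the finitely many families. This choice does not depend on the system.

One of the families satisfies (6) for the rescaled system whenever $\|z(0)\|\le\min_i\delta_i$. For $\|z_1\|\le1/2$, the continuous map $y\mapsto z_1+y-z^y(T)$ takes $\mathbb B$ into itself. At a Brouwer fixed point, $z^y(T)=z_1$. We may take $r=\epsilon\min\{1/2,\min_i\delta_i\}$. ∎

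Next, we show that pulses along a two-sided direction imitate a new input.

*Lemma 5:* Let $d_0$ and $-d_0$ belong to $\mathrm{cone}(D)$, and let $c$ be a limit point of $f_\varphi(sd_0)/s$ as $s\to+\infty$. If $D\cup\{c\}$ covers for $\varphi$, then so does $D$.

*Proof.* Assume $c\notin D$. Take a jointly continuous covering family for $D\cup\{c\}$, and let $M$ bound both $v_c^y$ and $\|x^y\|$. Choose $s>M$ and split $[0,T]$ into $N$ equal intervals. On each such interval $I$, let $\alpha^y$ equal $s$ on an initial segment of length $s^{-1}\int_Iv^y_c\,dt$, and $0$ on the rest. Then

$$\int_0^T\alpha^y\,dt\le MT,\qquad\Big|\int_0^t(\alpha^y-v_c^y)\,d\tau\Big|\le\frac{MT}{N}.$$

Let $\sigma=2\ell M/s+\|f_\varphi(sd_0)/s-c\|$. For $\alpha\in\{0,s\}$ and $\|x\|\le M$, the Lipschitz bound gives

$$\|f_\varphi(x+\alpha d_0)-f_\varphi(x)-\alpha c\|\le\alpha\sigma.$$

Define $z^y$ by

$$\dot z=f_\varphi(z+\alpha^yd_0)+\sum_{d\in D}v^y_d\,d,\qquad z(0)=0.$$

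These estimates and Grönwall's inequality yield

$$\|z^y(T)-x^y(T)\|\le e^{\ell T}MT\,(\sigma+\|c\|/N).$$

We can thus choose $s$ and $N$ so that $z^y$ satisfies (6).

The map $y\mapsto\alpha^y$ is continuous into $L^1$, and $z^y$ depends Lipschitz continuously on $\alpha^y\in L^1$. After a cutoff and mollification that preserve (6), we may assume that $\alpha^y(0)=\alpha^y(T)=0$ and that $\dot\alpha^y(t)$ is jointly continuous. The curve $z^y+\alpha^yd_0$ then has the same endpoints as $z^y$. It solves (5) with the additional term

$$\max\{\dot\alpha^y,0\}\,d_0+\max\{-\dot\alpha^y,0\}\,(-d_0).$$

This term is a nonnegative combination of elements of $D$, with coefficients continuous in $(y,t)$. ∎

Call $D$ *derived* if it is obtained from $D_0$ by finitely many additions of a vector $c$ as in Lemma 5. If a derived set covers, then so does $D_0$. The union of two derived sets is derived, so

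$$\mathcal K=\bigcup_{D\text{ derived}}\mathrm{cone}(D)$$

is a convex cone. It depends on $\varphi$.

For the rest of this subsection, let $\mu=1$. Let the unit vector $\eta$ span $E^T\mathrm{Ker}(B^T)$, and set $b=E\eta$ and $\psi(x)=\eta^T\varphi(Cx)$. Since $(E-b\eta^T)^T$ vanishes on $\mathrm{Ker}(B^T)$, we have

$$f_\varphi(x)-Ax-\psi(x)b\in\mathrm{Im}(B),\qquad|\psi(x)|\le L_f\|Cx\|.\tag{7}$$

The following lemma is the central step.

*Lemma 6:* If $\mu=1$ and $L_f<\rho$, then for every $\varphi\in\Phi$ the cone $\mathcal K$ contains $b$ or $-b$.

*Proof.* Let $V=\mathcal K\cap(-\mathcal K)$, a subspace containing $\mathrm{Im}(B)$. Let $d\in V$, and let $a$ be any limit point of the bounded function $\psi(sd)/s$ as $s\to+\infty$. Along a subsequence, $f_\varphi(sd)/s$ converges as well, and its limit belongs to $\mathcal K$. By (7),

$$Ad+ab\in\mathcal K.\tag{8}$$

Suppose that $\mathcal K$ contains neither $b$ nor $-b$. Take $d_1,d_2,d_3\in V$ with sum zero, and any corresponding limit points $a_1,a_2,a_3$. Adding the three instances of (8) gives $(a_1+a_2+a_3)b\in\mathcal K$. Hence $a_1+a_2+a_3=0$.

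The case $d_3=0$ shows that each $d\in V$ has a unique limit point $a(d)$, with $a(-d)=-a(d)$. The general case shows that $a$ is additive. Since $|a(d)|\le L_f\|Cd\|$, it is linear, and $a(d)=q^TCd$ for some $q$ with $\|q\|\le L_f$.

Let $\Delta=\eta q^T$. Applying (8) to $d$ and $-d$ shows that $V$ is invariant under $A+E\Delta C$. Since $V\supseteq\mathrm{Im}(B)$ and $\|\Delta\|<\rho$, we obtain $V=\mathbb R^n$. Thus $b\in\mathcal K$, a contradiction. ∎

A one-sided input along $b$ allows us to overrule the unknown function. The duality argument below follows [11].

*Lemma 7:* If $\mu=1$ and $T>T_\eta$, then both $D_0\cup\{b\}$ and $D_0\cup\{-b\}$ cover for every $\varphi\in\Phi$.

*Proof.* Consider the known system

$$\dot x=Ax+Bu+\omega b+\zeta,\qquad\omega\ge L_f\|Cx\|,\qquad x(0)=0,\tag{9}$$

with integrable $u$, $\omega$, and $\zeta$. Its solutions form a convex cone. We claim that solutions with $\zeta=0$ reach every state at time $T$.

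Otherwise, some $q\ne0$ satisfies $q^Tx(T)\ge0$ for all of them. Let $\pi(\zeta)$ be the infimum of $q^Tx(T)$ over solutions with a given $\zeta$. Choosing $u=0$ and $\omega=L_f\|Cx\|$ gives $\pi(\zeta)\le\|q\|e^{\ell T}\|\zeta\|_{L^1}$. Adding solutions for $\zeta$ and $-\zeta$ shows that $\pi(\zeta)>-\infty$. Thus $\pi$ is a continuous sublinear functional on $L^1$.

By the Hahn–Banach theorem, some $p\in L^\infty$ satisfies $\int_0^Tp^T\zeta\,dt\le\pi(\zeta)$ for all $\zeta$. Hence

$$\int_0^Tp^T(\dot x-Ax-Bu-\omega b)\,dt\le q^Tx(T)$$

for all absolutely continuous $x$ with $x(0)=0$, all $u$, and all $\omega\ge L_f\|Cx\|$. Taking $x=0$ gives $B^Tp=0$ and $b^Tp\ge0$. Taking $\omega=L_f\|Cx\|$ gives

$$\int_0^Tp^T(\dot x-Ax)\,dt-q^Tx(T)\le\int_0^TL_f\,b^Tp\,\|Cx\|\,dt.$$

The left side is linear in $x$ and dominated by a seminorm of $Cx$. By the Hahn–Banach theorem again, it equals $\int_0^Tw^TCx\,dt$ for some $w$ with $\|w\|\le L_fb^Tp$. As $\dot x$ is arbitrary,

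$$p(t)=q+\int_t^T(A^Tp+C^Tw)\,d\tau.$$

So $p$ is a nonzero $\eta$-aligned arc on $[0,T]$. This contradicts $T>T_\eta$ and proves the claim.

Choose solutions with $\zeta=0$ that end at the $2n$ signed coordinate vectors, and combine them with the weights $\max\{\pm y_i,0\}$. We obtain solutions $(x^y,u^y,\omega^y)$ that depend continuously on $y$ and satisfy $x^y(T)=y$. By (7),

$$\dot x^y-f_\varphi(x^y)-\big(\omega^y-\psi(x^y)\big)b\in\mathrm{Im}(B),\qquad\omega^y-\psi(x^y)\ge0.$$

Both expressions depend continuously in $L^1$ on $y$, so $D_0\cup\{b\}$ covers. For $D_0\cup\{-b\}$, use the curves $-x^{-y}$. The coefficient of $-b$ is then $\omega^{-y}+\psi(-x^{-y})\ge0$. ∎

We can now solve Problem 1 for one unmatched channel.

*Theorem 1:* Let Assumptions 1 and 2 hold with $\mu=1$, and let the unit vector $\eta$ span $E^T\mathrm{Ker}(B^T)$. Then $T^*<\infty$ if and only if $L_f<\rho$. In that case $T^*=T_\eta$, and:

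(i) for $T\le T^*$, set $\mathcal R^{\mathcal G}(T,0)$ lies in a hyperplane;

(ii) for $T>T^*$, there is $r>0$ such that every consistent system can be steered between any two states of $\mathbb B^n(0;r)$ in time $T$. In particular, $\mathbb B^n(0;r)\subseteq\mathcal R^{\mathcal G}(T,0)$.

*Proof.* Proposition 1 settles the case $L_f\ge\rho$. Let $L_f<\rho$. Then $T_\eta<\infty$ by Lemma 2. For $T\le T_\eta$, the GRS lies in a hyperplane, by Lemma 1 if $T>0$ and trivially if $T=0$.

Let $T>T_\eta$ and $\varphi\in\Phi$. By Lemma 6, the cone of some derived set $D$ contains $b$ or $-b$. Set $D$ covers by Lemma 7, so $D_0$ covers by Lemma 5. Lemma 4 completes the proof. ∎

Under the hypotheses of Theorem 1 with $L_f<\rho$, a positive $T$ satisfies $T\le T^*$ exactly when the convex constraints

$$\dot p=-A^Tp-C^Tw,\qquad B^Tp=0,\qquad\|w\|\le L_fb^Tp,\qquad\int_0^Tb^Tp\,dt=1\tag{10}$$

are feasible on $[0,T]$. The waiting time does not depend on $L_G$ or $L_h$. It is also unchanged when $B$ is scaled, so stronger actuators cannot shorten it.

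Rescaling gives a global statement for unconstrained inputs.

*Corollary 1:* Let $\mu=1$, $L_f<\rho$, and $T>T_\eta$. For every $\varphi\in\Phi$, the system $\dot x=Ax+E\varphi(Cx)+Bu$ with $u(t)\in\mathbb R^m$ can be steered between any two states in time $T$.

*Proof.* Apply Theorem 1(ii) to $\varphi(R\,\cdot)/R\in\Phi$, and multiply states and inputs by an arbitrarily large $R$. ∎

### B. Two Unmatched Channels

The hypothesis $\mu=1$ cannot be dropped. A second channel, however weak, can allow the unknown dynamics to use the magnitude of the state as a clock.

*Theorem 2:* For every $M>0$, there are matrices $A,B,C,E$ with $n=7$, $m=1$, $\mu=2$, and $\rho>M$ such that, for $L_f=4$, a fixed two-dimensional subspace contains $\mathcal R^{\mathcal G}(T,0)$ for all $T$.

*Proof.* Let $p(\theta)=(1,\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)^T$, and let $H$ be the block-diagonal skew-symmetric matrix with $p'=Hp$. Let

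$$a=(-1,4,-1,0,2)^T,\qquad b_1=(0,7,0,2,0)^T,\qquad b_2=(1,0,0,0,0)^T.$$

Then $a^Tp=(4\cos\theta-1)(1+\sin\theta)$ and $b_1^Tp=(4\cos\theta-1)(2+\cos\theta)$. Hence

$$a^Tp=\beta(\theta)\,b_1^Tp,\qquad\beta(\theta)=\frac{1+\sin\theta}{2+\cos\theta}\in[0,2].\tag{11}$$

For $x=(\xi,z_1,z_2)\in\mathbb R^5\times\mathbb R\times\mathbb R$ and parameters $\delta,\Lambda$, let $Cx=(\delta\xi,z_1,\delta z_2)$, and define $A,B,E$ by

$$\begin{aligned}\dot\xi&=\Lambda\xi+H\xi+az_1+b_1\varphi_1+\delta b_2\varphi_2,\\ \dot z_1&=\Lambda z_1+z_2,\\ \dot z_2&=\Lambda z_2+u.\end{aligned}\tag{12}$$

First let $\delta=\Lambda=0$. Every linear $\varphi$ gives two integrators driving a pair $(H,a+sb_1)$ with $s\in\mathbb R$. The eigenvalues of $H$ are distinct, and $a+sb_1$ has a nonzero component in each of its three blocks, so all these systems are controllable. Controllability is an open condition and $\{\|\Delta\|\le M\}$ is compact. We can therefore fix $\delta\in(0,1)$ with $\rho>M$. Adding $\Lambda I$ to the state matrix does not change $\rho$.

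Now let $\zeta=(\xi,z_1)$, fix $\theta_0\in\mathbb R$, and define

$$\theta=\theta_0+\Lambda^{-1}\log\|\zeta\|,\qquad\varphi_1=-\beta(\theta)z_1,\qquad\varphi_2=\pm\delta\|x\|,$$

with $\varphi_1=0$ when $\zeta=0$. Since $C$ is invertible, $\varphi_1$ and $\varphi_2$ are functions of $Cx$. As such, their Lipschitz constants are at most $2+\max|\beta'|/(\Lambda\delta)$ and $1$. Thus $\varphi\in\Phi$ for large $\Lambda$.

Along any trajectory of (12), $\|\dot\zeta-\Lambda\zeta\|\le K\|x\|$ for an absolute constant $K$. Hence $|\dot\theta-1|\le K\|x\|/(\Lambda\|\zeta\|)$ when $\zeta\ne0$. Consider the Lipschitz function $W=p(\theta)^T\xi$, set to $0$ when $\zeta=0$. For $\zeta\ne0$, skew symmetry of $H$ and (11) give

$$\dot W-\Lambda W=(\dot\theta-1)(Hp)^T\xi\pm\delta^2\|x\|.$$

Since $\|Hp\|=\sqrt5$, choosing $\Lambda\ge\sqrt5K/\delta^2$ yields $\pm(\dot W-\Lambda W)\ge0$. At almost every time with $\zeta=0$, we have $W=\dot W=0$. Therefore $\pm W\ge0$ along every trajectory from $0$.

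The choice of $\Lambda$ does not depend on the sign or on $\theta_0$. A state in the GRS thus satisfies $W=0$ for every $\theta_0$. The vectors $p(\theta)$ span $\mathbb R^5$, so $\xi=0$. ∎

The same construction shows that time invariance is essential to Theorem 1. For $\delta=\Lambda=0$, system (12) has $\mu=1$ and $\rho=\infty$, so the theorem applies for every $L_f$. However, the time-varying term $\varphi_1=-\beta(t)z_1$ forces $p(t)^T\xi(t)=0$ for all time. When $L_f\ge2$, silent arcs of every length exist, and Lemma 3 gives nothing.

### C. Short Horizons

For any $\mu$, we can decide whether the waiting time is zero. Following the invariant subspace algorithm [19], define

$$\mathcal Z_0=\mathrm{Ker}(B^T),\qquad\mathcal Z_{j+1}=\{p\in\mathcal Z_j\mid A^Tp\in\mathcal Z_j+\mathrm{Im}(C^T)\},\qquad\mathcal Z=\mathcal Z_n.$$

By induction on $j$, every silent arc lies in $\mathcal Z$. For $p\in\mathcal Z$, let $Fp$ be the vector $w$ of least norm with $A^Tp+C^Tw\in\mathcal Z$. Map $F$ is linear. On $\mathcal Z$, define

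$$Sp=-A^Tp-C^TFp,\qquad Q(p)=\|Fp\|^2-L_f^2\|E^Tp\|^2.$$

*Theorem 3:* Under Assumptions 1 and 2, the following are equivalent:

(i) $T^*=0$;

(ii) $Q$ is positive semidefinite and $L_f<\rho$;

(iii) $Q$ is positive semidefinite and its kernel contains no nonzero $S$-invariant subspace.

If $Q$ takes a negative value, then $\mathcal R^{\mathcal G}(T,0)\subseteq\mathcal Z^\perp$ for all sufficiently small $T$.

*Proof.* Suppose that $Q(q)<0$, and let $\eta=E^Tq/\|E^Tq\|$. By continuity, $p(t)=e^{S(t-T)}q$ with $w=Fp$ is $\eta$-aligned on $[0,T]$ for small $T$. The open set $\{Q<0\}$ contains a basis of $\mathcal Z$, so Lemma 1 proves the last claim. Together with Proposition 1, this shows that (i) implies (ii).

Assume (ii), and let $P$ be an $S$-invariant subspace of the kernel of $Q$. For $p\in P$, the assignment $E^Tp\mapsto Fp$ is a well-defined linear map of norm at most $L_f$. Extend it by zero on $(E^TP)^\perp$ to a matrix $\Delta^T$. Then $P\subseteq\mathrm{Ker}(B^T)$ is invariant under $(A+E\Delta C)^T$. Controllability forces $P=\{0\}$, which proves (iii).

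Assume (iii). Every silent arc satisfies

$$L_f\|E^Tp\|\ge\|w\|\ge\|Fp\|\ge L_f\|E^Tp\|.$$

Hence $w=Fp$, $\dot p=Sp$, and $Q(p)=0$. The span of the arc is then an $S$-invariant subspace of the kernel of $Q$, so $p=0$. Lemma 3 gives (i). ∎

Finally, consider unstructured uncertainty $E=C=I$ with $(A,B)$ controllable. Here $\mathcal Z=\mathrm{Ker}(B^T)$ and $F=-\Pi A^T$, where $\Pi$ is the orthogonal projection onto $\mathrm{Im}(B)$. Let $\nu$ be the least integer with $\mathrm{rank}[B\;\;AB\;\cdots\;A^{\nu-1}B]=n$. If $\nu\le2$, then $F$ is injective, and Theorem 3 gives $T^*=0$ for small $L_f$. If $\nu\ge3$, it gives $T^*>0$ for every $L_f>0$.

*Theorem 4:* Let $E=C=I$, let $(A,B)$ be controllable, and let $d=\nu-2\ge1$. Define

$$\mathcal N=\{p\mid B^T(A^T)^ip=0\text{ for }0\le i\le d\},\qquad\gamma=\min_{p\in\mathcal N,\ \|p\|=1}\|\Pi(A^T)^{d+1}p\|>0.$$

Then, as $L_f\to0$,

$$T^*=(4+o(1))\left(\frac{d!\,L_f}{2\gamma}\right)^{1/d}.$$

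*Proof.* By induction, $\mathcal N=\{p\in\mathcal Z\mid FS^ip=0\text{ for }0\le i<d\}$, and $\|FS^dp\|=\|\Pi(A^T)^{d+1}p\|$ on $\mathcal N$. We use Chebyshev's theorem [20]: the least supremum norm on $[0,T]$ of a monic polynomial of degree $d$ is $2(T/4)^d$. Let $\kappa^*=4(d!/(2\gamma))^{1/d}$, fix $\kappa>0$, and set $T=\kappa L_f^{1/d}$. Note that $T^{d+1}=o(L_f)$.

Suppose that, along a sequence $L_f\to0$, there are silent arcs on $[0,T]$ with $\|p(0)\|=1$. They satisfy $\Pi w=Fp$ and $\dot p=Sp-(I-\Pi)w$. Thus $p(t)=e^{St}p(0)+O(L_fT)$ and $\|Fp(t)\|\le L_f(1+O(T))$. Consequently,

$$\Big\|\sum_{i=0}^d\frac{t^i}{i!}FS^ip(0)\Big\|\le L_f(1+o(1))\quad\text{on }[0,T].$$

Equivalence of norms on polynomials in $t/T$ gives $T^i\|FS^ip(0)\|=O(L_f)$. Hence $FS^ip(0)\to0$ for $i<d$, and $\|FS^dp(0)\|\ge\gamma-o(1)$. Applying Chebyshev's theorem to the component along $FS^dp(0)$ yields $2(T/4)^d\gamma/d!\le L_f(1+o(1))$, that is, $\kappa\le\kappa^*$. For $\kappa>\kappa^*$ and small $L_f$, Lemma 3 therefore gives $T^*\le T$.

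Now let $\kappa<\kappa^*$, and let $\eta\in\mathcal N$ attain $\gamma$. Write the extremal monic polynomial on $[0,1]$ as $\chi(\tau)=\sum_{j=0}^dc_j\frac{d!}{(d-j)!}\tau^{d-j}$, where $c_0=1$. The function

$$p(t)=\sum_{j=0}^dc_jT^jS^je^{St}\eta$$

solves $\dot p=Sp$. On $[0,T]$ it satisfies $p=\eta+O(T)$ and

$$Fp(t)=\frac{T^d}{d!}\,\chi(t/T)\,FS^d\eta+O(T^{d+1}).$$

Thus $\|Fp\|\le L_f\big((\kappa/\kappa^*)^d+o(1)\big)\le L_f\eta^Tp$ for small $L_f$. The arc is $\eta$-aligned, and Lemma 1 gives $T^*\ge T$. ∎

For a chain of $n\ge3$ integrators, $d=n-2$ and $\gamma=1$. The waiting time is then of order $L_f^{1/(n-2)}$, so it decays slowly as the uncertainty shrinks.

## V. Examples

We give two examples that can be solved by hand. In the first, the waiting time is bounded uniformly in $L_f$. The second adds position and attitude to the quadrocopter scenario of [2].

### A. Three-Dimensional Oscillator

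Consider

$$\dot x_1=x_2+\varphi(x_3),\qquad\dot x_2=-x_1+x_3,\qquad\dot x_3=u.$$

Here $\mu=1$. For $\varphi(x_3)=\Delta x_3$, the controllability matrix has determinant $\pm(1+\Delta^2)$, so $\rho=\infty$. Along a silent arc, $p_3=0$, $w=-p_2$, and $(p_1,p_2)$ rotates at unit speed. Alignment confines this vector to the sector $|p_2|\le L_fp_1$. Theorem 1 gives

$$T^*=2\arctan L_f.$$

Half a period therefore suffices for every Lipschitz bound.

### B. Quadrocopter with Position and Attitude

Near hover, the lateral motion of a quadrocopter in one vertical plane is

$$\dot r=v,\qquad\dot v=g\vartheta+\varphi_1,\qquad\dot\vartheta=\omega,\qquad\dot\omega=u+\varphi_2,\tag{13}$$

up to terms absorbed by $h$ and $G$. The states are position, velocity, tilt, and tilt rate, and $g$ is the gravitational acceleration. Functions $\varphi_1$ and $\varphi_2$ are unknown accelerations caused by damage. Only $\varphi_1$ is unmatched, so $\mu=1$.

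Suppose first that $\varphi$ depends only on $\omega$. Every linear choice is controllable, so $\rho=\infty$. Along an aligned arc, $p_v$ is affine in time, $\dot p_\vartheta=-gp_v$, and $|p_\vartheta|\le L_fp_v$. Therefore

$$\frac{gT}{2}\big(p_v(0)+p_v(T)\big)=p_\vartheta(0)-p_\vartheta(T)\le L_f\big(p_v(0)+p_v(T)\big).$$

The arc $p_v=1$, $p_\vartheta=L_f-gt$ attains the resulting bound on $T$. By Theorem 1,

$$T^*=2L_f/g.$$

Next, let $\varphi$ depend on all four states. An uncontrollable mode $s\in\mathbb C$ has a left eigenvector with $p_\omega=0$, which can be scaled so that $p_v=1$. It requires

$$\|\Delta\|^2\ge|sp_r|^2+|s-p_r|^2+|sp_\vartheta-g|^2+|p_\vartheta|^2\ge\frac{|s|^4+g^2}{1+|s|^2},$$

and both bounds are attained by real data when $s$ is real. Minimizing over $s$ gives $\rho^2=2\sqrt{1+g^2}-2$, or $\rho\approx4.21$ for $g=9.81$. A neighborhood of hover is eventually guaranteed exactly when $L_f<\rho$, and (10) determines the waiting time.

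The full twelve-state model linearizes to two copies of (13) and two double integrators, for altitude $z$ and yaw $\psi$. If all six accelerations have unknown terms, then $\mu=2$. Suppose these terms depend on all states except the roll and pitch rates. The subspace algorithm gives

$$Q(p)=(g^2-L_f^2)\|p_v\|^2+p_z^2+p_\psi^2,$$

where $p_v\in\mathbb R^2$ corresponds to the lateral velocities. For $L_f<g$, map $F$ vanishes on the kernel of $Q$. Controllability of $(A,B)$ then gives Theorem 3(iii), so $T^*=0$. For $L_f\ge g$, a linear term cancels $g\vartheta$, so $T^*=\infty$. If the roll and pitch rates may also enter, the aligned arc above shows that $T^*\ge2L_f/g$.

## VI. Conclusion and Future Work

This paper shows that an underactuated system with unknown dynamics can have a full-dimensional GRS even when guaranteed velocities are unavailable. For time-invariant systems at an equilibrium with one unmatched channel, we determined the exact Lipschitz threshold and the exact waiting time. We showed that the linear criterion fails for two channels, and we characterized zero waiting time for any number of channels.

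Three questions remain open. The radius in Theorem 1 comes from a compactness argument, and an explicit bound is needed for planning. For $\mu\ge2$, we have not determined the waiting time in general, and Theorem 2 shows that even its finiteness depends on more than the consistent linear systems. Finally, membership in the GRS means that each consistent system has a suitable input. Finding that input online, as [5] does for matched dynamics, will require learning the unmatched term during the run.
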